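# A short convergence proof for the generalized asynchronous multisplitting block two-stage relaxation methods under the hypotheses of Evans and Bai

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the mildly nonlinear system

$$Ax=G(x),\qquad A\in\mathbb R^{n\times n},\quad G:\mathbb R^n\to\mathbb R^n. \tag{1}$$

The matrix $A$ has $N\times N$ blocks $A_{\ell j}\in\mathbb R^{n_\ell\times n_j}$, and its block diagonal part $D=D(A)$ is nonsingular. Other matrices and vectors of order $n$ are partitioned in the same way.

Two-stage iterations for (1) were studied by Bai [1], and block and asynchronous versions by Bai, Migallón, Penadés and Szyld [2]. Evans and Bai [3] introduced the generalized asynchronous multisplitting block two-stage AOR (GAMBT-AOR) method. Their main theorem gives global convergence when $A$ is a block H-matrix of either of two types and $G$ is block P-bounded with $P$ small relative to $A$. It assumes compatible splittings and bounds on the weights and relaxation parameters. Related methods are treated in [4] and [5].

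The proof in [3] majorizes a complete inner iteration by a nonnegative matrix

$$T=(\mathcal M^{-1}\mathcal N)^s+\sum_{k=0}^{s-1}(\mathcal M^{-1}\mathcal N)^k\mathcal M^{-1}(\mathcal C+\mathcal P).$$

It refers to [2] for the solvability of (1) and for the central estimate $Tv\le\theta v$, and to [6] for the convergence of an auxiliary majorizing sequence. Hwang [7] writes out this kind of matrix calculation for a synchronous pointwise method.

We prove the full theorem without these three ingredients. A single AOR step is a relaxed Jacobi step evaluated at a convex combination of available vectors. Hence one Lipschitz estimate gives both the solvability of (1) and the error bound for any number of inner steps, for both matrix types together. A scalar inequality then handles the asynchronous averaging. No powers of iteration matrices are estimated, and no comparison theorem for inverses or majorizing sequence is needed. Beyond elementary linear algebra, we use only the Neumann series and Banach's fixed point theorem.

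The underlying tools are classical. Weighted maximum norms for asynchronous iterations go back to Chazan and Miranker [8] and El Tarazi [9], and Lemma 2 adapts the shrinking-box argument of Bertsekas [10]. Controlling intermediate inner iterates in such a norm is close to the work of Frommer and Szyld [11] and of El Baz, Frommer and Spiteri [12]. Our contribution is the short, self-contained derivation of the theorem of [3] with these tools.

Section 2 recalls the methods, Section 3 contains the notation and two elementary lemmas, and Section 4 proves the convergence theorem.

## 2. Description of the methods

For each processor $i=1,\dots,\alpha$, let

$$A=B_i-C_i,\qquad B_i=D_i-L_i-U_i,$$

where $D_i=D(B_i)$ is nonsingular, $L_i$ is strictly block lower triangular, and $U_i$ has zero diagonal blocks. The weighting matrices $E_i=\operatorname{Diag}(E^{(i)}_{11},\dots,E^{(i)}_{NN})$ are nonnegative and satisfy $\sum_iE_i=I$.

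At step $p=0,1,2,\dots$, processor $i$ works on the blocks in a set $J_i(p)\subseteq\{1,\dots,N\}$. It starts from the delayed vector $z^{p,i}$ with blocks

$$z^{p,i}_\ell=x_\ell^{\tau^{(i)}_\ell(p)}.$$

For all $i$ and $\ell$, the nonnegative integers $\tau_\ell^{(i)}(p)$ and the sets $J_i(p)$ satisfy:

- (a) $\tau^{(i)}_\ell(p)\le p$ for every $p$;
- (b) $\tau^{(i)}_\ell(p)\to\infty$ as $p\to\infty$;
- (c) $\ell\in J_i(p)$ for infinitely many $p$.

**The GAMBT-AOR method.** Choose $x^0\in\mathbb R^n$, parameter pairs $(\gamma_\ell,\omega_\ell)$ with $\omega_\ell\ne0$, and integers $s_i(p)\ge1$. With $\mathbb N_\ell(p)=\{i:\ell\in J_i(p)\}$, set

$$x^{p+1}_\ell=\sum_{i\in\mathbb N_\ell(p)}E^{(i)}_{\ell\ell}x^{p+1,i}_\ell+\sum_{i\notin\mathbb N_\ell(p)}E^{(i)}_{\ell\ell}x^p_\ell,\qquad \ell=1,\dots,N. \tag{2}$$

The local results $x^{p+1,i}_\ell$ are specified in two ways in [3]. We abbreviate $z=z^{p,i}$ and $s=s_i(p)$.

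*Elementwise form* ([3, formula (3)]). Put $y^0=z$. Keep $y^k_\ell=z_\ell$ for $\ell\notin J_i(p)$, and for $\ell\in J_i(p)$ compute

$$y^{k+1}_\ell=(1-\omega_\ell)z_\ell+\Big(D_i^{-1}\big\{\gamma_\ell L_iy^k+(\omega_\ell-\gamma_\ell)L_iz+\omega_\ell\big(U_iz+C_iz+G(z)\big)\big\}\Big)_\ell. \tag{3}$$

Then $x^{p+1,i}_\ell=y^s_\ell$.

*Matrix-vector form* ([3, formulas (4)–(6)]). Separately for each $\ell\in J_i(p)$, put $y^0=z$ and solve

$$(D_i-\gamma_\ell L_i)y^{k+1}=\big((1-\omega_\ell)D_i+(\omega_\ell-\gamma_\ell)L_i+\omega_\ell U_i\big)y^k+\omega_\ell\big(C_iz+G(z)\big). \tag{4}$$

Again $x^{p+1,i}_\ell=y^s_\ell$. Formula (5) of [3] is the closed expression for this $y^s$.

Although [3] identifies the two forms, they differ as printed. For $n=1$, $A=B_i=1$, $G=0$, $\omega_1=1/2$ and $s=2$, formula (3) returns $z/2$ and formula (4) returns $z/4$. Our proof covers both.

## 3. Preliminaries

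Inequalities between vectors or matrices are entrywise, and $\rho$ denotes the spectral radius. As in [3], blocks of matrices and vectors are measured in a consistent norm with $\|I\|=1$. The block absolute values are $[X]=(\|X_{\ell j}\|)\in\mathbb R^{N\times N}$ and $[x]=(\|x_\ell\|)\in\mathbb R^N$. The triangle inequality and consistency give

$$[X+Y]\le[X]+[Y],\qquad [XY]\le[X][Y],\qquad [Xx]\le[X][x].$$

Each positive $v\in\mathbb R^N$ defines a norm on $\mathbb R^n$,

$$\|x\|_v=\max_\ell\frac{\|x_\ell\|}{v_\ell},$$

and $\|x\|_v\le b$ is equivalent to $[x]\le bv$.

The Type-I and Type-II comparison matrices of $A$ are

$$\langle A\rangle=[D^{-1}]^{-1}-[A-D],\qquad \langle\langle A\rangle\rangle=I-[D^{-1}(A-D)].$$

Those of other matrices are formed with their own block diagonal parts. An M-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. We write $A\in H_B^I$ if $\langle A\rangle$ is an M-matrix, and $A\in H_B^{II}$ if $\langle\langle A\rangle\rangle$ is one. Given a nonnegative $P\in\mathbb R^{N\times N}$, the mapping $G$ is block P-bounded if $[G(x)-G(y)]\le P[x-y]$ for all $x,y$.

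The first lemma is a standard fact about nonnegative matrices.

**Lemma 1.** *Let $H\ge0$, and let $I-H$ have a nonnegative inverse. Then $\rho(H)<1$, and for each $r>\rho(H)$ there is a positive vector $v$ with $Hv\le rv$.*

*Proof.* Let $e=(1,\dots,1)^T$. The vector $u=(I-H)^{-1}e\ge0$ satisfies $u=e+Hu$, so $u>0$ and $Hu<u$. Thus all row sums of $\operatorname{diag}(u)^{-1}H\operatorname{diag}(u)$ are below $1$, and $\rho(H)<1$. For the second assertion take $v=\sum_{k\ge0}(H/r)^ke$, which is positive and satisfies $v=e+Hv/r$. ∎

The second lemma deals with the averaging (2), however the local results are obtained.

**Lemma 2.** *Let $\{x^p\}$ satisfy (2), with conditions (a)–(c) and $\sum_i[E_i]\le I$. Suppose that, for some $x^*\in\mathbb R^n$, $v>0$ and $q\in[0,1)$,*

$$\|x^{p+1,i}_\ell-x^*_\ell\|\le q\,v_\ell\,\|z^{p,i}-x^*\|_v\qquad\text{for all }p,\ i\text{ and }\ell\in J_i(p). \tag{5}$$

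*Then $x^p\to x^*$.*

*Proof.* Put

$$\delta^p_\ell=\frac{\|x^p_\ell-x^*_\ell\|}{v_\ell},\qquad a^p_\ell=\sum_{i\in\mathbb N_\ell(p)}\|E^{(i)}_{\ell\ell}\|\in[0,1],\qquad \theta=1-\frac{1-q}{\alpha}\in[q,1).$$

Subtract $x^*_\ell=\sum_iE^{(i)}_{\ell\ell}x^*_\ell$ from (2). Whenever $\|z^{p,i}-x^*\|_v\le b$ for all $i$, we obtain

$$\delta^{p+1}_\ell\le a^p_\ell\,qb+(1-a^p_\ell)\,\delta^p_\ell. \tag{6}$$

By (a), (6) and induction, $\|x^p-x^*\|_v\le\|x^0-x^*\|_v$ for every $p$.

Now suppose that $\|x^p-x^*\|_v\le b$ for all large $p$. By (b), this bound and (6) both hold from some step on. Fix $\ell$. Since $\sum_iE^{(i)}_{\ell\ell}=I$, some $i$ has $\|E^{(i)}_{\ell\ell}\|\ge1/\alpha$. By (c), there is therefore a later step $p$ with $a^p_\ell\ge1/\alpha$, and there (6) gives $\delta^{p+1}_\ell\le\theta b$. Because $qb\le\theta b$, inequality (6) preserves this bound at all subsequent steps.

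There are finitely many blocks, so $\|x^p-x^*\|_v\le\theta b$ for all large $p$. Repeating the argument replaces $b$ by $\theta^kb$ for any $k$, and hence $x^p\to x^*$. ∎

## 4. The global convergence theory

The following is Theorem 1 of [3].

**Theorem 1.** *Let $G$ be block P-bounded, let $D_i=D$ for all $i$, and let $\sum_i[E_i]\le I$. Assume one of the following two sets of conditions.*

*Type I: $A\in H_B^I$, $\rho(\langle A\rangle^{-1}P)<1$, and for all $i$*

$$\langle A\rangle=\langle B_i\rangle-[C_i],\qquad \langle B_i\rangle=\langle D\rangle-[L_i]-[U_i].$$

*In this case put $H=[D^{-1}]\big([A-D]+P\big)$.*

*Type II: $A\in H_B^{II}$, $\rho(\langle\langle A\rangle\rangle^{-1}[D^{-1}]P)<1$, and for all $i$*

$$\langle\langle A\rangle\rangle=\langle\langle B_i\rangle\rangle-[D^{-1}C_i],\qquad \langle\langle B_i\rangle\rangle=I-[D^{-1}L_i]-[D^{-1}U_i].$$

*In this case put $H=[D^{-1}(A-D)]+[D^{-1}]P$.*

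*Suppose that*

$$0\le\gamma_\ell\le\omega_\ell,\qquad 0<\omega_\ell<\frac{2}{1+\rho(H)},\qquad \ell=1,\dots,N. \tag{7}$$

*Then (1) has exactly one solution $x^*$. The GAMBT-AOR iterates, in either form (3) or (4), converge to $x^*$ for every $x^0$ and all inner iteration counts $s_i(p)\ge1$.*

In the notation of [3], $H$ is $D_{\langle A\rangle}^{-1}(B_{\langle A\rangle}+P)$ for Type I and $B_{\langle\langle A\rangle\rangle}+[D(A)^{-1}]P$ for Type II. Thus (7) is exactly the parameter range given there.

*Proof.* **Choice of the norm.** For either type, the two splitting identities give

$$[D^{-1}L_i]+[D^{-1}U_i]+[D^{-1}C_i]+[D^{-1}]P\le H. \tag{8}$$

For Type II this is an equality. For Type I it follows on multiplying $[L_i]+[U_i]+[C_i]=[A-D]$ on the left by $[D^{-1}]$. Moreover, $I-H$ equals

$$[D^{-1}]\,\langle A\rangle\,\big(I-\langle A\rangle^{-1}P\big)\qquad\text{or}\qquad\langle\langle A\rangle\rangle\,\big(I-\langle\langle A\rangle\rangle^{-1}[D^{-1}]P\big),$$

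respectively. In each product all factors have nonnegative inverses, the last by the Neumann series. By Lemma 1 and (7), we can choose $r\in(\rho(H),1)$ with $\omega_\ell(1+r)<2$ for all $\ell$, and then $v>0$ with $Hv\le rv$. We have

$$q:=\max_\ell\big(|1-\omega_\ell|+\omega_\ell r\big)<1,$$

because each term equals $1-\omega_\ell(1-r)$ or $\omega_\ell(1+r)-1$.

**The Jacobi step.** Define

$$\Phi_i(u,w,z)=D^{-1}\big(L_iu+U_iw+C_iz+G(z)\big).$$

If $[u-u']$, $[w-w']$ and $[z-z']$ are all at most $bv$, then (8) gives

$$[\Phi_i(u,w,z)-\Phi_i(u',w',z')]\le bHv\le rbv. \tag{9}$$

In particular, the mapping $x\mapsto\Phi_i(x,x,x)=x-D^{-1}(Ax-G(x))$, which does not depend on $i$, is a contraction in $\|\cdot\|_v$. By Banach's theorem it has exactly one fixed point $x^*$, and this is the unique solution of (1). Write $\varepsilon(x)=\|x-x^*\|_v$.

**The inner iterations.** With $t_\ell=\gamma_\ell/\omega_\ell\in[0,1]$, define

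$$R_{i\ell}(u,w,z)=(1-\omega_\ell)w+\omega_\ell\,\Phi_i\big(t_\ell u+(1-t_\ell)w,\;w,\;z\big).$$

Since $\varepsilon$ is convex, (9) with $u'=w'=z'=x^*$ gives

$$\varepsilon\big(R_{i\ell}(u,w,z)\big)\le q\max\{\varepsilon(u),\varepsilon(w),\varepsilon(z)\}. \tag{10}$$

Fix $p$ and $i$, and put $z=z^{p,i}$ and $b=\varepsilon(z)$. Suppose that $\varepsilon(y^k)\le b$, as is true for $y^0=z$.

- Formula (3) reads $y^{k+1}_\ell=\big(R_{i\ell}(y^k,z,z)\big)_\ell$ for $\ell\in J_i(p)$. By (10), these blocks satisfy $\|y^{k+1}_\ell-x^*_\ell\|\le qbv_\ell$. The other blocks are those of $z$.
- Formula (4) reads $y^{k+1}=R_{i\ell}(y^{k+1},y^k,z)$. By (10), $\varepsilon(y^{k+1})\le q\max\{\varepsilon(y^{k+1}),b\}$. Since $q<1$, this forces $\varepsilon(y^{k+1})\le qb$.

In both cases $\varepsilon(y^{k+1})\le b$, so by induction these estimates hold for every $k\ge0$. Taking $k=s_i(p)-1$ gives (5), and Lemma 2 yields $x^p\to x^*$. ∎

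The special cases collected in Theorem 2 of [3] follow at once.

**Theorem 2.** *Let $A$, $G$, the splittings and the weights satisfy the hypotheses of Theorem 1, and put $\bar\omega=2/(1+\rho(H))$. For every $x^0$ and all $s_i(p)\ge1$, the following asynchronous multisplitting block two-stage methods converge to the unique solution of (1):*

1. *Gauss–Seidel, with $\gamma_\ell=\omega_\ell=1$;*
2. *SOR, with $\gamma_\ell=\omega_\ell=\omega$ and $0<\omega<\bar\omega$;*
3. *AOR, with $(\gamma_\ell,\omega_\ell)=(\gamma,\omega)$, $0\le\gamma\le\omega$ and $0<\omega<\bar\omega$;*
4. *generalized SOR, with $\gamma_\ell=\omega_\ell$ and $0<\omega_\ell<\bar\omega$ for all $\ell$.*

*Proof.* The inequality $\rho(H)<1$ was obtained above without using the parameters, so $\bar\omega>1$. Hence (7) holds in all four cases. ∎
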